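# Voting over a Knowledge Base: A Short Proof of the Memorization Bound for Knowledge-Augmented Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that can consult an external Knowledge Base (KB) needs to retain less of its training data. Kang et al. (2023) made this precise for next-symbol prediction, proving that near-optimal error is possible with an amount of memorization independent of the string length. Their proof stores search keys, splits the error over three nested events, and bounds the probability that two keys collide. We give a shorter proof that needs none of these steps. A majority vote over a KB of $K$ strings makes at most $\log_2K$ mistakes along any of its strings, whereas a learner without the KB loses half a mistake on every unseen symbol. Hence only strings that were seen almost completely need to be remembered. The argument also strengthens the theorem: a single deterministic pair of algorithms has zero excess error, even when the irrelevant entries of the KB are adversarial.

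## 1 Introduction

Accurate prediction can force a model to memorize its training data [3, 4]. This is an obstacle for small language models, and retrieval from a KB is a natural way around it. To motivate their distillation method, Kang et al. [7] analyzed the next-symbol prediction problem of Brown et al. [3], with $N$ reference strings, $n$ training examples, and a KB that holds the references along with $R$ irrelevant strings. Their main theorem shows that $O(\min(N,n)\log((N+R)/\epsilon))$ bits of memorization suffice to come within $\epsilon$ of the best learner without a KB.

Their predictor uses a stored key to identify the correct KB entry. The analysis must therefore track whether a key was observed, whether it is long enough, whether a short key covers the test position, and whether another entry has the same key. However, the test input is itself a prefix of the correct entry, and only one further symbol is requested. This suggests a question: *can the bound be proved without ever identifying the correct entry?*

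We show that it can. We let all entries that match the test input vote on the next symbol, and we count mistakes along a whole reference string. Our contributions are the following:

- We prove the theorem of [7] by one comparison of mistake counts and one count of the possible models. The proof is self-contained.
- We obtain zero excess error and at most $3\min(N,n)\log_2(N+R)$ bits of memorization, with algorithms that do not depend on $\epsilon$.
- We make no distributional assumption on the irrelevant entries of the KB.

## 2 Related Works

**Memorization.** Bassily et al. [2] studied learners whose output has small mutual information with the sample, and Feldman [4] showed that long-tailed data can make label memorization necessary. Brown et al. [3] introduced the prediction problem used here and proved lower bounds on mutual information conditioned on the task. Feldman, Kornowski and Lyu [5] proved trade-offs between this quantity and the sample size.

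**Knowledge-Augmented Prediction.** The closest work is Theorem 2 of Kang et al. [7]. The argument in their Appendix A.2 is the only earlier proof that we know of. We retain two of its ideas: the learner keeps at most one prefix per reference, and an unseen symbol can only be guessed without the KB.

**Mistake Bounds.** Voting over the consistent candidates is the classical halving algorithm of Barzdin and Freivalds [1] and Littlestone [8]. We reproduce its short analysis. Averaging a mistake bound over a random position is standard in online-to-batch conversion [6], and mistake bounds have been related to information complexity in PAC learning [9]. What we add is the comparison of the halving bound with the number of unseen symbols, which tells the learner what to forget.

## 3 Main Result: Memorization with a Knowledge Base

### 3.1 Background

Fix integers $N,n,d\ge1$ and $R\ge0$, known to the algorithms, and write
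$$K=N+R,\qquad k=\min(N,n).$$
A task $P\sim q$ is specified by independent uniform strings $c_1,\dots,c_N\in\{0,1\}^d$. To draw $(Z,Y)\sim P$, choose $j\in[N]$ and $\ell\in\{0,\dots,d-1\}$ independently and uniformly, and set
$$Z=(j,\,c_j(1:\ell)),\qquad Y=c_j(\ell+1).$$
A learner $\mathcal A$ maps a sample $X\sim P^{\otimes n}$ to a model $M=\mathcal A(X)$. Its error on a fresh example is $\mathrm{err}_{q,n}(\mathcal A)=\Pr(M(Z)\ne Y)$, and $\mathcal A_{\mathrm{OPT}}$ denotes a learner of minimum error. The *memorization* of $\mathcal A$ is the conditional mutual information $I(X;\mathcal A(X)\mid P)$, in bits.

A KB for $P$ is a set $S\subseteq\{0,1\}^d$ of size $K$ that contains every $c_j$. It is chosen before the examples are drawn, and its entries carry no indices. The learner does not see $S$, but an inference algorithm $\varphi$ does. The error of the pair is
$$\mathrm{err}^{\varphi}_{q,n}(\mathcal A)=\Pr\big(\varphi(Z,\mathcal A(X),S)\ne Y\big).$$
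The theorem to be proved is the following, where $K\ge2$ so that $m$ is defined.

**Theorem 1** (Kang et al. [7, Theorem 2]). *Some pair $(\varphi,\mathcal A)$ satisfies, for every $\epsilon>0$,*
$$\mathrm{err}^{\varphi}_{q,n}(\mathcal A)\le \mathrm{err}_{q,n}(\mathcal A_{\mathrm{OPT}})+\epsilon\qquad\text{and}\qquad I(X;\mathcal A(X)\mid P)=O(km),$$
*where* $m=\log_2\Big(\big(1-(\tfrac{N-1}{N})^n\big)\tfrac{K^2-K}{2\epsilon}\Big)$.

### 3.2 Memorization with Zero Excess Error

We prove a stronger statement, in which $\epsilon$ does not appear (see **Appendix A.1** for the proof).

**Theorem 2.** *There is a deterministic pair $(\varphi,\mathcal A)$ such that, however the KB is chosen,*
$$\mathrm{err}^{\varphi}_{q,n}(\mathcal A)\le \mathrm{err}_{q,n}(\mathcal A_{\mathrm{OPT}})\qquad\text{and}\qquad I(X;\mathcal A(X)\mid P)\le 3k\log_2K.$$

To deduce Theorem 1, note that $1-(\frac{N-1}{N})^n\ge\frac1N\ge\frac1K$, so
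$$2^m\ \ge\ \frac{K-1}{2\epsilon}\ \ge\ \frac{K}{4\epsilon}.\tag{1}$$
Thus, for every $\epsilon>0$, the memorization is at most $3k(m+\log_2(4\epsilon))=O(km)$. Explicitly, it is at most $3km$ for $\epsilon\le\frac14$, and at most $3k(m+2)$ for all $\epsilon\le1$. As in [7], whose proof ends with $k(m+1)$, the $O$-notation absorbs a constant added to $m$.

## 4 Prediction by Voting

### 4.1 Learning

A training example with index $j$ and input length $\ell$ reveals $c_j(1:\ell+1)$, counting its label. Let $w_j$ be the longest prefix of $c_j$ revealed by $X$, which is empty if $j$ does not occur. Let
$$u_j=d-|w_j|$$
be the number of unseen symbols of $c_j$, and set $t=\lceil2\log_2K\rceil$. The learner keeps only the nearly complete strings. It outputs $M=(M_1,\dots,M_N)$, where
$$M_j=\begin{cases}w_j&\text{if }u_j<t,\\ \text{the empty string}&\text{if }u_j\ge t.\end{cases}$$

### 4.2 Inference

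On input $Z=(j,z)$ with $|z|=\ell$, the algorithm $\varphi$ applies one of two rules.

- **Recall**, if $d-|M_j|<t$. Output $M_j(\ell+1)$ if this symbol exists, and $0$ otherwise.
- **Vote**, if $d-|M_j|\ge t$. Among the strings of $S$ that begin with $z$, output the most common symbol at position $\ell+1$, breaking ties in favor of $0$.

If $u_j<t$, then $d-|M_j|=u_j<t$. Otherwise $d-|M_j|=d\ge u_j\ge t$. So $\varphi$ recalls exactly when $u_j<t$.

## 5 Discussion

### 5.1 Comparison to the Original Proof

The proof in [7] stores $m$-bit keys, expands each of the two errors into four products of conditional probabilities, and matches or eliminates three of them. It controls the fourth by a union bound over pairs of KB entries. Here the inequality $\log_2K\le u_j/2$ replaces all of these steps.

This also explains the stronger conclusion. The key length in [7] depends on $\epsilon$, so that proof gives a different pair for each $\epsilon$, whereas ours gives one pair for all $\epsilon$. Moreover, the union bound needs two entries to share an $m$-bit prefix with probability at most $2^{-m}$. This holds for independent uniform entries, but fails if the KB contains copies of the references altered only near the end. The halving bound holds for every KB.

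### 5.2 Model Size

Theorems 1 and 2 concern conditional mutual information, which can be much smaller than the length of the model. The construction in [7] also produces a short model when the KB is random, and voting recovers this by-product as well. The following result is not needed for either theorem (see **Appendix A.2** for the proof).

**Proposition 3.** *Let $K\ge2$.*

*(a) The model of Section 4 has an encoding of expected length at most $nt+\lceil3k\log_2K\rceil$. This is $O(k\log K)$ when $n\le N$.*

*(b) Suppose that the KB consists of the references and $R$ further strings, all independent and uniform, with repetitions allowed. For all $n$ and $0<\epsilon\le\frac12$, some pair has excess error at most $\epsilon$ and a model that always fits in $2k(m+3)$ bits.*

### 5.3 Limitations

Like Theorem 1, our results assume uncorrupted symbols and a KB that contains every reference. In this setting $H(X\mid P)=n\log_2(Nd)$, so the content of both theorems is that the bound does not depend on $d$ at all. The $\Omega(nd)$ lower bound of [3] on conditional information requires noisy examples, and we claim no separation from it.

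## 6 Conclusion

We gave a short proof of the memorization bound of Kang et al. Once a reference has at least $2\log_2K$ unseen symbols, a vote over the KB predicts it at least as well as the optimal learner, so it can be forgotten. Given the task, each remaining entry of the model is described by an index and a small integer.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

We use the pair of Section 4.

**Error.** The *mistakes on $c_j$* of a predictor are the lengths $\ell\in\{0,\dots,d-1\}$ at which it mispredicts $c_j(\ell+1)$ on input $(j,c_j(1:\ell))$. Its error is the expected total number of mistakes divided by $Nd$. It therefore suffices to compare $\varphi$ with $\mathcal A_{\mathrm{OPT}}$ on each $c_j$, conditionally on $X$.

Given $X$, the last $u_j$ symbols of $c_j$ are independent fair bits. A predictor that does not use the KB misses each of them with probability $\frac12$, even when shown the preceding symbols. So $\mathcal A_{\mathrm{OPT}}$ makes at least $u_j/2$ mistakes on $c_j$ in expectation. We check that $\varphi$ makes at most this many.

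- If $u_j<t$, then $\varphi$ recalls. It is correct on $w_j$ and outputs $0$ on the $u_j$ fair bits, so it makes $u_j/2$ mistakes in expectation.
- If $u_j\ge t$, then $\varphi$ votes. Let $S_\ell$ be the set of strings in $S$ that begin with $c_j(1:\ell)$, so that $S=S_0\supseteq\dots\supseteq S_d\ni c_j$. A wrong vote at length $\ell$ implies $|S_{\ell+1}|\le|S_\ell|/2$. Hence there are at most $\log_2K\le t/2\le u_j/2$ mistakes.

**Memorization.** At most $k$ entries of $M$ are nonempty. Given $P$, a nonempty entry $M_j=c_j(1:d-u_j)$ is determined by the pair $(j,u_j)\in[N]\times\{0,\dots,t-1\}$. Listing these pairs in $k$ slots, some possibly blank, shows that $M$ takes at most $(1+Nt)^k$ values given $P$. Since $N\le K$ and $t=\lceil\log_2K^2\rceil\le K^2-1$,
$$I(X;M\mid P)\le H(M\mid P)\le k\log_2(1+Nt)\le3k\log_2K.\qquad\blacksquare$$

### A.2 Proof of Proposition 3

(a) Encode the list of pairs $(j,u_j)$ above in $\lceil3k\log_2K\rceil$ bits. Then append the nonempty entries, whose lengths the list determines. Each such entry has at most $d$ symbols and comes from its own training example, which revealed more than $d-t$ symbols. An example does so with probability at most $t/d$. The expected appended length is therefore at most $n\cdot(t/d)\cdot d=nt$.

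(b) Let $b=\lceil\log_2(K/\epsilon)\rceil$, so that $b\le m+3$ by (1). Let $M_j$ consist of the first $\min(b,|w_j|)$ symbols of $w_j$. Use the recall rule when $\ell<b$ and the voting rule when $\ell\ge b$.

For $\ell<b$, the prediction is correct on a seen symbol and errs with probability $\frac12$ on an unseen one, so it is no worse than that of $\mathcal A_{\mathrm{OPT}}$. For $\ell\ge b$, the vote can fail only if another entry shares its first $b$ symbols with $c_j$. This has probability at most $K2^{-b}\le\epsilon$.

Finally, the model fits in $k$ slots, each of which is blank or holds an index and a nonempty string of length at most $b$. Since $2N\le K/\epsilon\le2^b$, a slot has at most $N2^{b+1}\le2^{2b}$ possible values. Thus $2kb\le2k(m+3)$ bits suffice. $\blacksquare$
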